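# Local SGD Needs One Round or Linearly Many: Matching Communication Bounds for Every Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often $N$ workers running Local SGD for $T$ steps must communicate to reach an error of order $1/(NT)$ on a smooth, strongly convex function with condition number $\kappa$. Spiridonoff, Olshevsky and Paschalidis proved that order $\kappa N$ rounds always suffice, and that one round suffices asymptotically if the function is twice continuously differentiable near its minimizer. We determine the number of rounds for each individual function, up to factors depending only on $\kappa$. It is $\Theta(1+\omega_*^2N)$, where $\omega_*$ measures the nonlinearity of the gradient at the minimizer. Our upper bound is non-asymptotic and sharpens their main theorem with no added assumption. Our lower bound holds for every function, step-size sequence and choice of communication times. It yields a necessary and sufficient condition for one-shot averaging to work, which is strictly weaker than twice differentiability. Finally, when the noise is continuous at the optimum, a simple extrapolation gives linear speed-up in one round whenever the gradient has directional derivatives there. This covers all semialgebraic objectives, including one on which Local SGD provably needs $\Omega(N)$ rounds.

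## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes a function $f$ through the recursion
$$x^{t+1}=x^t-\eta_t\hat g^t,$$
in which $\hat g^t$ is an unbiased estimate of $\nabla f(x^t)$. If $N$ workers average their estimates at every step, the variance falls by a factor $N$ (Dekel et al., 2012). Local SGD aims at the same linear speed-up with less communication: the workers run SGD separately and average their iterates only $R$ times in $T$ steps. Our first question is how large $R$ must be for a given $f$.

For smooth, strongly convex functions, Stich (2019) showed that order $\sqrt{NT}$ rounds are enough. Khaled et al. (2020) and Woodworth et al. (2020) reduced this to $N\,\mathrm{polylog}(T)$.

Spiridonoff, Olshevsky and Paschalidis (2021), cited below as SOP, removed the dependence on $T$. With step-sizes $3/(\mu(t+\beta))$ and linearly growing communication intervals, their Theorem 1 gives
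$$\mathbb E f(\bar x^T)-f^*\le \frac{\beta^2\Delta}{T^2}+\frac{9\kappa\sigma^2}{2\mu NT}+\frac{144\kappa^2\sigma^2}{\mu RT},\tag{1}$$
where $\Delta=f(x^0)-f^*$. Order $\kappa N$ rounds are therefore sufficient.

One-Shot Averaging (OSA) is the case $R=1$. It attains linear speed-up as $T\to\infty$ under higher-order smoothness (Dieuleveut and Patel, 2019; Godichon-Baggioni and Saadane, 2020). SOP weakened this to twice continuous differentiability near the optimum, with sub-Gaussian noise. Their simulations on a piecewise quadratic suggested that twice differentiability is necessary and that about $N$ rounds are needed without it. Our second question is exactly when one round is enough.

We make three contributions.

1. Under the assumptions of (1), we show that its last term can be multiplied by a factor $\omega^2\le1$, up to a term of lower order in $T$. This factor measures the nonlinearity of $\nabla f$ at distance about $(RT)^{-1/2}$ from the optimum. For a weighted average of the iterates we also gain a factor $\kappa$ in both noise terms.
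2. We prove a matching lower bound for every $f$. Hence Local SGD needs either one round or $\Theta(N)$ rounds, and we characterize the functions of each kind. The first kind includes almost every linear perturbation of any $f$, and some functions with no second derivative at the optimum.
3. We show that if each worker reports $2x_i^T-x_i^{\lfloor T/4\rfloor}$, then directional derivatives of $\nabla f$ at the optimum and continuous noise are enough for linear speed-up in one round. On the piecewise quadratic of SOP, this reduces the number of rounds from $\Theta(N)$ to one.

**Table 1: Guarantees for Local SGD with bounded variance.** Constants and transient terms are omitted.

| Reference | Bound on $\mathbb Ef-f^*$ | Added assumption |
|---|---|---|
| Woodworth et al. (2020) | $\frac{\sigma^2}{\mu NT}+\frac{\kappa\sigma^2\log (9+T/\kappa)}{\mu RT}$ | none |
| SOP | $\frac{\kappa\sigma^2}{\mu NT}+\frac{\kappa^2\sigma^2}{\mu RT}$ | none |
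| Yuan and Ma (2020) | $\tilde O\big(\frac{\sigma^2}{\mu NT}+\frac{Q^2\sigma^4}{\mu^5R^2T^2}\big)$ | $Q$-Lipschitz Hessian, fourth moments |
| **This paper** | $\frac{\sigma^2}{\mu NT}+\frac{\kappa\sigma^2}{\mu RT}\big(\omega^2+\frac1N\big)$ | none |

Section 2 sets up the problem, Section 3 states the results, Section 4 works out examples and Section 5 concludes. The proofs are in the appendices.

### 1.1 Related work

The closest lower bound is due to Glasgow et al. (2022). They identified the bias of the local iterates as the obstacle and bounded it below on a piecewise quadratic, with a constant step-size and equal intervals. We use the same mechanism, but for an arbitrary given function and arbitrary schedules. Our noise uses rare, rescaled gradients, a device from Arjevani et al. (2023) and Woodworth et al. (2021).

The difference between the average gradient and the gradient at the average is also the key quantity for Yuan and Ma (2020), who control it by a third derivative. Sadchikov et al. (2024) treat objectives that are globally close to a quadratic. Our limiting modulus depends only on $f$ near its minimizer.

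Changing the algorithm can lower the worst-case number of rounds, for example by local acceleration (Yuan and Ma, 2020) or by finishing with accelerated mini-batch steps (Hou et al., 2022). Dahan et al. (2026) obtain $O(N)$ rounds without strong convexity through variance reduction. Our lower bound concerns Local SGD and does not restrict such methods.

Extrapolation has been used to cancel bias under higher-order smoothness by Zhang et al. (2013), Dieuleveut et al. (2020) and Mangold et al. (2025). Kersting (1978) studied non-Gaussian limits of the Robbins–Monro process. The idea closest to our Theorem 3 is that of Zhang et al. (2024), who found a bias of order $\sqrt\eta$ in nonsmooth stochastic approximation with constant step-size and removed it by extrapolation. We apply that idea along a single trajectory with decreasing step-sizes.

### 1.2 Notation

The norm is Euclidean, $a_+=\max\{a,0\}$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

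## 2 Problem formulation

There are $N$ workers and an objective $f:\mathbb R^d\to\mathbb R$. Communication takes place at times $\tau_1<\dots<\tau_{R'}=T$ with $R'\le R$. We put $\tau_0=0$ and $\bar x^t=\frac1N\sum_ix_i^t$. The step-sizes and communication times are deterministic.

> **Algorithm 1 (Local SGD).** Start every worker at $x^0$. For $t=0,\dots,T-1$:
> 1. Each worker $i$ draws $\hat g_i^t=\nabla f(x_i^t)+w_i^t$ and sets $x_i^{t+1}=x_i^t-\eta_t\hat g_i^t$.
> 2. If $t+1$ is a communication time, every $x_i^{t+1}$ is replaced by $\bar x^{t+1}$.

The first three assumptions are those behind (1).

**Assumption 1 (smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (strong convexity).** $f$ is $\mu$-strongly convex. We write $x^*$ for its minimizer, $f^*=f(x^*)$ and $\kappa=L/\mu$.

**Assumption 3 (uniform with strong-growth noise).** Given the past, $w_1^t,\dots,w_N^t$ are independent. The law of $w_i^t$ is determined by $t$ and $x_i^t$, has mean zero, and has second moment at most $c\|\nabla f(x_i^t)\|^2+\sigma^2$, where $c\ge0$ and $\sigma>0$.

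The next two assumptions are used only in Theorem 3.

**Assumption 4 (directional derivatives at the optimum).** The limit $\Lambda(u)=\lim_{h\downarrow0}\nabla f(x^*+hu)/h$ exists for every $u\in\mathbb R^d$.

The map $\Lambda$ need not be linear. Every semialgebraic $f$ satisfying Assumptions 1 and 2 satisfies Assumption 4, because a bounded semialgebraic function of one variable has one-sided limits.

**Assumption 5 (continuous noise).** $w_i^t=w(x_i^t,\zeta_i^t)$ for i.i.d. samples $\zeta_i^t$, and $\mathbb E\|w(x,\zeta)-w(x^*,\zeta)\|^2\to0$ as $x\to x^*$.

We measure the nonlinearity of $\nabla f$ by its failure to commute with averaging. For a square-integrable random vector $X$, define
$$\operatorname{gap}(X)=\|\mathbb E\nabla f(X)-\nabla f(\mathbb EX)\|,\qquad J(r)=\sup\{\operatorname{gap}(X):\|X-x^*\|\le r\text{ a.s.}\}.$$
The function $J$ is nondecreasing, satisfies $J(r)\le Lr$, and vanishes for quadratics. Set
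$$\hat J(r)=\sum_{k\ge0}4^{-k}J(2^{k+1}r),\qquad \omega(r)=\min\Big\{1,\frac{\hat J(r)}{\mu r}\Big\},\qquad \omega_*=\limsup_{r\downarrow0}\frac{J(r)}{\mu r}.$$
Since $J(r)\le Lr$, the reverse Fatou lemma gives
$$\limsup_{r\downarrow0}\omega(r)\le\min\{1,4\omega_*\}.\tag{2}$$

## 3 Convergence results

### 3.1 Local SGD

We begin with the upper bound. The algorithm does not need to know $J$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\tau_{j+1}-\tau_j\le4T/R$ for all $j$. Choose $\beta\ge48\kappa(1+c)$ and $\eta_t=3/(\mu(t+\beta))$. Put $r=\frac\sigma\mu\sqrt{\frac{\kappa}{RT}}$ and*
$$B=\frac{\beta^4\Delta}{T(T+\beta)^3}+\frac{\sigma^2}{\mu NT}+\frac{\kappa\sigma^2}{\mu RT}\Big(\omega(r)^2+\frac{c\kappa}{T+\beta}\Big).$$
*Let $\hat x$ be the average of $\bar x^0,\dots,\bar x^{T-1}$ with weights proportional to $(t+\beta)^4$. Then*
$$\mu\,\mathbb E\|\bar x^T-x^*\|^2\le CB,\qquad \mathbb Ef(\hat x)-f^*\le C\Big(B+\frac{\kappa\sigma^2}{\mu NRT}\Big).$$

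The interval condition covers both equal intervals and the schedule of SOP. Computing $\hat x$ takes no extra round, since each worker can keep its own weighted average.

Even when $\omega=1$, the bound for $\hat x$ improves both noise terms of (1) by a factor of order $\kappa$, and its first term is at most $C\beta^2\Delta/T^2$. The condition on $\beta$ is also milder in order, as SOP require $\beta$ to be at least $\kappa^2c$ times a logarithm.

The main gain is the factor $\omega^2$. The next theorem shows that it is the right factor for each function.

**Theorem 2.** *There are absolute constants $\delta_0,\delta_1>0$ with the following property. Let $f$ satisfy Assumptions 1 and 2, let $T\ge NR$, and put $\rho=\delta_1\sigma/(L\sqrt{RT})$. For any step-sizes $\eta_t\ge0$ and any set of at most $R$ communication times, there are a starting point with $\|x^0-x^*\|\le1$ and a noise satisfying Assumption 3 with $c=0$ such that*
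$$\mathbb E\|\bar x^T-x^*\|^2\ge\min\Big\{\frac14,\ \frac{\delta_0}{L^2}\Big[\frac{\sigma^2}{NT}+\Big(J(\rho)-\frac{J(2\rho)}8\Big)_+^2\Big]\Big\}.$$

To compare the two theorems, define the best asymptotic guarantee available for $f$:
$$\operatorname{Err}_f(N,R)=\limsup_{T\to\infty}\ \frac{\mu^2T}{\sigma^2}\ \inf\ \sup\ \mathbb E\|\bar x^T-x^*\|^2 .$$
The infimum is over nonnegative step-sizes and at most $R$ communication times, both of which may be tuned to $f$. The supremum is over $\|x^0-x^*\|\le1$ and all noises satisfying Assumption 3. We say that $R(N)$ rounds give linear speed-up on $f$ if $N\operatorname{Err}_f(N,R(N))$ is bounded in $N$.

**Corollary 1.** *Every $f$ satisfying Assumptions 1 and 2, in any dimension, obeys*
$$\frac1{\kappa^2N}+\frac{\omega_*^2}{\kappa^4R}\ \lesssim\ \operatorname{Err}_f(N,R)\ \lesssim\ \frac1N+\frac{\kappa\min\{1,\omega_*^2\}}{R}.$$
*If $\omega_*=0$, one round gives linear speed-up. If $\omega_*>0$, linear speed-up holds if and only if $R(N)=\Omega(N)$.*

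Up to factors depending only on $\kappa$, the required number of rounds is thus $1+\omega_*^2N$. No function has an intermediate requirement such as $\sqrt N$ or $N^{3/4}$.

The noise in Theorem 2 depends on time and is chosen after the schedule, as Assumption 3 permits. A particular noise may be more benign. Section 4.1 gives a lower bound with ordinary Gaussian noise. Theorem 1 is proved in Appendix A, and Theorem 2 and Corollary 1 in Appendix B.

### 3.2 One-shot averaging

By Corollary 1, OSA gives linear speed-up exactly when $\omega_*=0$. This condition has a simple meaning.

**Proposition 1.** *Under Assumptions 1 and 2, $\omega_*=0$ if and only if*
$$\inf_{A\in\mathbb R^{d\times d}}\ \sup_{\|u\|\le r}\|\nabla f(x^*+u)-Au\|=o(r)\quad\text{as }r\downarrow0.\tag{3}$$
*Condition (3) holds if $\nabla f$ is differentiable at the single point $x^*$. For any $f$, it holds for $f-\langle b,\cdot\rangle$ for Lebesgue-almost every $b$.*

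The matrix in (3) may change with $r$, which makes the condition weaker than twice differentiability. Under (3), Theorem 1 with $R=1$ gives $\mathbb E\|\bar x^T-x^*\|^2\le C\sigma^2/(\mu^2NT)+o(1/T)$, using only second moments of the noise. The OSA theorem of SOP needs sub-Gaussian noise, but it also covers Polyak–Łojasiewicz functions, which we do not.

When (3) fails, one round can often be recovered by changing the vector that is averaged.

**Theorem 3.** *Suppose Assumptions 1–5 hold. Let the workers run SGD without communicating, with the step-sizes of Theorem 1 and a fixed integer $\beta$. In one final round, compute*
$$\tilde x=\frac1N\sum_{i=1}^N\big(2x_i^T-x_i^{\lfloor T/4\rfloor}\big).$$
*Then, with a remainder that is uniform in $N$,*
$$\mathbb E\|\tilde x-x^*\|^2\le\frac{36\sigma^2}{\mu^2NT}+o\Big(\frac1T\Big).$$

Both results are proved in Appendix C.

## 4 Examples

### 4.1 A piecewise quadratic

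The speed-up experiment of SOP uses $f(x)=x^2/2$ for $x\le0$ and $f(x)=x^2$ for $x>0$, with additive $\mathcal N(0,\sigma^2)$ noise. Taking $X=\pm r$ with equal probability shows that $\omega_*\ge1/2$. Here the lower bound holds for the Gaussian noise itself.

**Proposition 2.** *For this function and noise, let $x^0=-1$ and $T\ge NR$. For all step-sizes in $[0,1/L]$ and any set of at most $R$ communication times, $\mathbb E|\bar x^T|^2\gtrsim\min\{1,\sigma^2/(RT)\}$.*

This proves the failure of $\sqrt N$ and $N^{3/4}$ rounds that SOP observed. The example satisfies Assumptions 4 and 5, so Theorem 3 achieves linear speed-up on it in one round.

### 4.2 One round without a second derivative

Let $f'(x)=x(3+\sin\ln\ln(1/|x|))$ for $0<|x|\le1/e$, and $f'(x)=3x$ otherwise. Then $1\le f''\le5$ almost everywhere, and $f''(0)$ does not exist.

Take $A=3+\sin\ln\ln(1/r)$ and fix $\delta>0$. The error $|f'(x)-Ax|$ is at most $2\delta r$ for $|x|\le\delta r$, and is $o(r)$ uniformly for $\delta r\le|x|\le r$. Hence (3) holds, and twice differentiability is not necessary for plain OSA.

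### 4.3 Finite horizons

Let $f'(x)=2x+\frac12\min\{|x|,1\}^{1+\alpha}$ with $0<\alpha<1$, and let $c=0$. By homogeneity, $J(r)$ is a positive constant times $r^{1+\alpha}$ for $r\le1$. Also $J(r)\le r^{1+\alpha}$ for all $r$, so $\hat J(r)=O(r^{1+\alpha})$. For large $T\ge NR$, Theorems 1 and 2 show that the best guaranteed squared error has order
$$\frac1{NT}+\frac1{(RT)^{1+\alpha}},$$
with constants depending on $\alpha$ and $\sigma$. Here the bounds match in the lower-order term as well.

## 5 Conclusion

The communication that Local SGD needs on a smooth, strongly convex function is governed by the nonlinearity of its gradient at the optimum. If that nonlinearity vanishes, one round is enough. Otherwise the number of rounds must grow linearly in $N$, although extrapolation restores a single round for a wide class of problems. We have not determined the exact powers of $\kappa$ in Corollary 1, and our lower bound covers only the last iterate.

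## A Local SGD

In all appendices we take $x^*=0$ and $f^*=0$. We use the standard fact that $x\mapsto x-\eta\nabla f(x)$ is $(1-\mu\eta)$-Lipschitz for $0\le\eta\le1/L$.

For the step-sizes of Theorem 1, write $s_t=t+\beta$, $S=T+\beta$ and $G_t=\mathbb E\|\nabla f(x_1^t)\|^2$. The choice of $\beta$ gives $L\eta_t(1+c)\le1/16$.

### A.1 Sketch of proof

Given the last synchronized point, the workers are independent and identically distributed. Averaging divides their conditional variance by $N$, so the work lies in controlling their conditional mean.

**Unbounded iterates.** The definition of $J$ involves bounded vectors, whereas we control only second moments. The first lemma bridges the two.

**Lemma 1.** *If $\mathbb E\|X\|^2\le\lambda^2r^2$ with $\lambda\ge1$ and $r>0$, then $\operatorname{gap}(X)\le4\lambda^2\hat J(r)$.*

**Progress of the mean.** Far from the optimum, the spread of the workers is absorbed by the descent. Near the optimum, it matters only through the gap.

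**Lemma 2.** *Let $X$ have mean $m$ and variance $v$, and let $0\le\eta\le1/(16L)$. Then*
$$\|m-\eta\mathbb E\nabla f(X)\|^2\le\Big(1-\frac53\mu\eta\Big)\|m\|^2-\frac\eta4f(m)+\eta\min\Big\{Lv-\frac{f(m)}4,\ \frac{13}\mu\operatorname{gap}(X)^2\Big\}.$$

**Strong growth.** A single-worker estimate is enough for the part of the noise proportional to the gradient.

**Lemma 3.** *Under the assumptions of Theorem 1,*
$$K:=\frac1\mu\sum_{t<T}s_t^2G_t\lesssim\beta^3\Delta+\frac{\kappa\sigma^2ST}\mu .$$
*Moreover, $\mathbb E\|x_1^t\|^2=O(1/t)$ for fixed problem parameters.*

### A.2 Proofs

*Proof of Lemma 1.* Suppose first that $\mathbb E\|X\|^2\le r^2$. Breaking ties at random, choose nested events $E_0\supset E_1\supset\cdots$ with $\mathbb P(E_k)=4^{-k}$ on which $\|X\|$ takes its largest values. Then $\|X\|\le2^kr$ outside $E_k$, and $b_k=\mathbb E[X\mid E_k]$ satisfies $\|b_k\|\le2^kr$.

Let $X_k$ equal $b_k$ on $E_k$ and $X$ elsewhere. Then $X_0=\mathbb EX$ and $X_k\to X$ in $L^1$. Outside $E_k$ we have $X_{k+1}=X_k$. Given $E_k$, the vector $X_{k+1}$ has mean $b_k$ and norm at most $2^{k+1}r$. Therefore
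$$\|\mathbb E\nabla f(X_{k+1})-\mathbb E\nabla f(X_k)\|\le4^{-k}J(2^{k+1}r).$$
Summing over $k$ gives $\operatorname{gap}(X)\le\hat J(r)$.

Finally, $\hat J$ is nondecreasing and $\hat J(2r)\le4\hat J(r)$, so $\hat J(\lambda r)\le4\lambda^2\hat J(r)$. ∎

*Proof of Lemma 2.* Put $g=\mathbb E\nabla f(X)$ and $F(u)=\mathbb Ef(u+X-m)$. The function $F$ is $L$-smooth and $\mu$-strongly convex, with $\nabla F(m)=g$ and $f\le F\le f+Lv/2$. Hence
$$\langle g,m\rangle\ge F(m)-\frac{Lv}2+\frac\mu2\|m\|^2,\qquad\|g\|^2\le2LF(m).$$
Since $L\eta\le1/16$ and $F(m)\ge f(m)$,
$$\|m-\eta g\|^2\le(1-\mu\eta)\|m\|^2-\tfrac{15}8\eta f(m)+\eta Lv.$$

For a second estimate, write $g=\nabla f(m)+z$ with $\|z\|=\operatorname{gap}(X)$. We have $\langle\nabla f(m),m\rangle\ge f(m)+\frac\mu2\|m\|^2$ and $\|g\|^2\le4Lf(m)+2\|z\|^2$, as well as
$$2\|z\|\|m\|\le\frac\mu{12}\|m\|^2+\frac{12}\mu\|z\|^2\le\frac{f(m)}6+\frac{12}\mu\|z\|^2.$$
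These give
$$\|m-\eta g\|^2\le(1-\mu\eta)\|m\|^2-\tfrac{19}{12}\eta f(m)+\tfrac{13}\mu\eta\|z\|^2 .$$
In both estimates, use $\frac43f(m)\ge\frac23\mu\|m\|^2$. The remaining coefficients of $\eta f(m)$ are $13/24\ge1/2$ and $1/4$, which proves the lemma. ∎

*Proof of Lemma 3.* Let $F_t=\mathbb Ef(x_1^t)$. By convexity and the symmetry between workers, averaging does not increase $F_t$. Smoothness and $G_t\ge2\mu F_t$ give
$$F_{t+1}\le F_t-\tfrac34\eta_tG_t+\tfrac L2\eta_t^2\sigma^2\le\Big(1-\frac3{s_t}\Big)F_t-\tfrac14\eta_tG_t+\tfrac L2\eta_t^2\sigma^2.$$
Multiply by $s_t(s_t-1)(s_t-2)$ and sum. The terms in $F_t$ telescope, leaving
$$S^3F_T+K\lesssim\beta^3\Delta+\kappa\sigma^2ST/\mu.$$
The same sum can be stopped at any time, and $\|x\|^2\le2f(x)/\mu$. Both claims follow. ∎

*Proof of Theorem 1.* Let $\tau(t)$ be the largest $\tau_j\le t$. Conditionally on the history up to $\tau(t)$, let $m^t$, $v_t$ and $\operatorname{gap}_t$ be the mean, variance and gap of $x_1^t$. Let $g_t$ be the conditional expectation of $\|\nabla f(x_1^t)\|^2$, so that $\mathbb Eg_t=G_t$. Conditional independence of the workers gives
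$$\Phi_t:=\mathbb E\|\bar x^t\|^2=\mathbb E\|m^t\|^2+\mathbb Ev_t/N.$$

Whether or not $t+1$ is a communication time, $\bar x^{t+1}$ is the average of the conditionally i.i.d. vectors $x_i^t-\eta_t\hat g_i^t$. Since $(1-3/s_t)^2\le1-5/s_t$, each has conditional variance at most
$$(1-5/s_t)v_t+\eta_t^2(\sigma^2+cg_t).\tag{4}$$
Applying Lemma 2 to their conditional mean, we get
$$\Phi_{t+1}\le\Big(1-\frac5{s_t}\Big)\Phi_t-\frac{\eta_t}4\mathbb Ef(m^t)+\eta_t\mathbb Ee_t+\frac{\eta_t^2}N(\sigma^2+cG_t),\tag{5}$$
where $e_t=\min\{Lv_t-f(m^t)/4,\ 13\operatorname{gap}_t^2/\mu\}$.

Define $W_t=\prod_{l=1}^5(s_t-l)$. Then $W_{t+1}(1-5/s_t)=W_t$ and $s_t^5/2\le W_t\le W_{t+1}\le s_t^5$. Put $H=4T/R$. Iterating (4) from $v_{\tau(t)}=0$ gives $v_t\le\bar v_t+u_t$, where
$$\bar v_t=\frac{18\sigma^2H}{\mu^2s_t^2}\le\frac{72r^2}\kappa\Big(\frac S{s_t}\Big)^2,\qquad u_t=\frac{18c}{\mu^2s_t^5}\sum_{k=\tau(t)}^{t-1}s_k^3g_k.$$
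Each index $k$ occurs in at most $H$ of these sums, so
$$L\sum_{t<T}s_t^4\,\mathbb Eu_t\le18c\kappa HK.\tag{6}$$

We claim that
$$e_t\le C\mu r^2\omega(r)^2(S/s_t)^4+2Lu_t.\tag{7}$$
This is immediate if $e_t\le0$ or $u_t\ge\bar v_t$. Otherwise $v_t\le2\bar v_t$ and $f(m^t)<4Lv_t$, and we have two bounds on $e_t$. The first is $e_t\le Lv_t\le144\mu r^2(S/s_t)^2$. For the second, $\|m^t\|^2\le8\kappa v_t$, so the conditional second moment of $x_1^t$ is at most $9\kappa v_t\le(36rS/s_t)^2$. Lemma 1 then gives $e_t\lesssim(S/s_t)^4\hat J(r)^2/\mu$. The smaller of the two bounds implies (7).

Multiply (5) by $\mu W_{t+1}$ and sum over $t<T$. Using (6), (7) and $\mu\|x^0\|^2\le2\Delta$, we obtain
$$\mu S^5\Phi_T+\sum_{t<T}s_t^4\,\mathbb Ef(m^t)\lesssim\beta^5\Delta+\mu r^2\omega(r)^2S^4T+\frac{\sigma^2S^3T}{\mu N}+\Big(\frac{cS}N+c\kappa H\Big)K.$$
By Lemma 3 and $c\le c\kappa\le\beta\le S$, the last term is at most a constant times
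$$S\beta^4\Delta+\frac{\sigma^2S^3T}{\mu N}+\frac{c\kappa^2\sigma^2ST^2}{\mu R}.$$
Since $\mu r^2=\kappa\sigma^2/(\mu RT)$, the whole right-hand side is at most $CS^4TB$. This proves the bound on $\Phi_T$.

For $\hat x$, smoothness gives $\mathbb Ef(\bar x^t)\le\mathbb Ef(m^t)+L\,\mathbb Ev_t/(2N)$. By the estimates above,
$$L\sum_{t<T}s_t^4\,\mathbb Ev_t\lesssim S^4T(\mu r^2+B).$$
Also $\sum_{t<T}s_t^4\ge T(S/2)^4$. Convexity now yields $\mathbb Ef(\hat x)\lesssim B+\mu r^2/N$. ∎

## B The lower bound

Fix $\epsilon=1/800$, $\Gamma=\epsilon^2/L$ and $\delta_1=\epsilon^2/32$, so that $\rho=\sigma\Gamma/(32\sqrt{RT})$. When $\sum_t\eta_t\ge\Gamma$, let $t_0$ be the largest index with $\sum_{t\ge t_0}\eta_t\ge\Gamma$. Then $L\sum_{t>t_0}\eta_t<\epsilon^2$.

### B.1 Preliminaries

**Lemma 4.** *Suppose $w_i^t=-\sigma\varepsilon_i^te$ for $t\ge t_0$, where $e$ is a unit vector. Suppose the $\varepsilon_i^t$ are independent of each other and of the earlier noise, with mean zero and variance one. Then*
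$$\mathbb E\|\bar x^T\|^2\ge\frac{\sigma^2}{4N}\sum_{t\ge t_0}\eta_t^2 .$$

*Proof.* Increase one $\varepsilon_i^t$ by $h>0$, and let $z_j$ be the resulting change in the iterate of worker $j$. Just after step $t$ we have $\sum_jz_j=h\sigma\eta_te$ and $\sum_j\|z_j\|=h\sigma\eta_t$.

Later gradient steps and averagings do not increase $\sum_j\|z_j\|$. Averaging preserves $\sum_jz_j$, and step $k$ changes it by at most $L\eta_k\,h\sigma\eta_t$. So $\langle\bar x^T,e\rangle$ is increasing in $\varepsilon_i^t$ with slope at least $\sigma\eta_t/(2N)$.

It follows that $\mathbb E[\varepsilon_i^t\langle\bar x^T,e\rangle]\ge\sigma\eta_t/(2N)$. Bessel's inequality for the orthonormal family $(\varepsilon_i^t)$ completes the proof. ∎

Cut the steps $t_0,\dots,T-1$ at the communication times into at most $R$ blocks. Let block $j$ contain $H_j$ steps whose sizes sum to $\Gamma_j$. Call it *good* if
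$$\Gamma_j\ge\frac{\Gamma}{4R}\quad\text{and}\quad\frac{\Gamma_j^2}{H_j}\ge\frac{\Gamma^2}{16RT}.$$

**Lemma 5.** *Suppose $\eta_t\le\Gamma/(16R)$ for all $t\ge t_0$. Then $\sum_j\Gamma_j\le2\Gamma$ and $\sum_{j\text{ good}}\Gamma_j\ge\Gamma/2$. Each good block splits into a head followed by a tail, with*
$$Q_j:=\sum_{t\in\text{head}}\eta_t^2\ge\frac{4\rho^2}{\sigma^2},\qquad\sum_{t\in\text{tail}}\eta_t\ge\frac{\Gamma_j}2.$$

*Proof.* The first claim follows from the definition of $t_0$. Blocks failing the first condition contribute at most $\Gamma/4$. Those failing the second contribute at most $\frac\Gamma{4\sqrt{RT}}\sum_j\sqrt{H_j}\le\Gamma/4$.

In a good block every step-size is at most $\Gamma_j/4$. Take as head the shortest initial segment whose step-sizes sum to at least $\Gamma_j/4$. That sum is at most $\Gamma_j/2$. By Cauchy–Schwarz, $Q_j\ge\Gamma_j^2/(16H_j)\ge\Gamma^2/(256RT)=4\rho^2/\sigma^2$. ∎

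**Lemma 6.** *There is a random vector $Z$ with $\mathbb EZ=0$ and $\|Z\|\le\rho$ such that $b=\mathbb E\nabla f(Z)$ satisfies $J(\rho)/5\le\|b\|\le J(\rho)$.*

*Proof.* Take $X$ with $\|X\|\le\rho$ and $\operatorname{gap}(X)\ge\frac45J(\rho)$, and put $m=\mathbb EX$. Let $Z_1$ be the equal mixture of $X$ and $-m$, and $Z_2$ the equal mixture of $m$ and $-m$. Both are centered, and $\|\mathbb E\nabla f(Z_1)-\mathbb E\nabla f(Z_2)\|=\operatorname{gap}(X)/2$. One of them therefore meets the lower bound. The upper bound holds because $\nabla f(0)=0$. ∎

### B.2 Proofs

*Proof of Theorem 2.* If $\sum_t\eta_t<\Gamma$, use exact gradients and $\|x^0\|=1$. Then $\|\bar x^T\|\ge\prod_t(1-L\eta_t)\ge1/2$, and we are done.

Otherwise take $x^0=0$ and exact gradients before $t_0$, so that all workers are at $0$ at time $t_0$. It suffices to obtain each of the two terms in the bracket with a separate noise.

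Lemma 4 with random signs, together with Cauchy–Schwarz, gives an error of at least $\sigma^2\Gamma^2/(4NT)$. This is the first term.

If some $\eta_t$ with $t\ge t_0$ exceeds $\Gamma/(16R)$, the same lemma and $T\ge NR$ give an error of at least $\rho^2\ge J(\rho)^2/L^2$. This is the second term. We may therefore assume that Lemma 5 applies and that
$$\gamma:=\frac\epsilon{20}\Big(J(\rho)-\frac{J(2\rho)}8\Big)>0.$$

**The noise.** In a good block $j$, let $p_t=\epsilon\eta_t^2/Q_j$ in the head and $p_t=0$ in the tail. Let $q_t=L\eta_t+\epsilon^2/T$. Over the block, $\sum p_t=\epsilon$ and $\sum q_t\le3\epsilon^2$.

At a query $x$ with $\|x\|\le2\rho$, draw independent $\xi\sim\mathrm{Bernoulli}(q_t)$, $\chi\sim\mathrm{Bernoulli}(p_t)$ and a copy of $Z$ from Lemma 6. Return
$$\hat g=\frac\xi{q_t}\nabla f(x)-\frac\chi{\eta_t}Z\,\mathbf 1\{\|x\|\le\rho\},$$
omitting the second term when $p_t=0$. At all other points, and in all other blocks, return the exact gradient. This estimate is unbiased, and its variance is at most
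$$\frac{4L^2\rho^2T}{\epsilon^2}+\frac{\epsilon\rho^2}{Q_j}\le\sigma^2 .$$

In a good block, a worker stays where it is unless one of its coins equals one. The coin $\xi$ triggers a gradient step of size $\eta_t/q_t\le1/L$, and the coin $\chi$ adds $Z$ if $\|x\|\le\rho$. Hence all iterates remain in the ball of radius $2\rho$.

**One block.** Condition on the common starting point $y$ of a good block, and suppose first that $\|y\|\le\rho$. Let $m^t$ be the mean of one worker's iterate $x^t$. Distinguish three events according to that worker's coins in the block before time $t$:

- $A_0$: all coins are zero, so $x^t=y$.
- $A_1$: exactly one $\chi$ and no $\xi$ equals one, so $x^t$ is distributed as $y+Z$.
- $A_2$: everything else.

We have $\mathbb P(A_2)\le3\epsilon^2+\epsilon^2/2\le4\epsilon^2$ and $\mathbb P(A_1)\le\epsilon$. For $t$ in the tail, $\mathbb P(A_1)\ge\epsilon(1-\epsilon-3\epsilon^2)\ge\epsilon/2$.

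Since $Z$ is centered, $\mathbb E[x^t\mathbf 1_{A_2}]=m^t-y+\mathbb P(A_2)y$. The definition of $J$, applied to the law of $x^t$ given $A_2$, gives
$$\|\mathbb E[\nabla f(x^t)\mathbf 1_{A_2}]\|\le\mathbb P(A_2)\big(J(2\rho)+L\|y\|\big)+L\|m^t-y\|.$$
On $A_0$ and $A_1$, replacing $y$ by $0$ changes the gradient by at most $L\|y\|$. Therefore
$$\|\mathbb E\nabla f(x^t)-\mathbb P(A_1)b\|\le L\|y\|+L\|m^t-y\|+4\epsilon^2J(2\rho).\tag{8}$$

Let $M$ be the maximum of $\|m^t-y\|$ over the block. We have $m^{t+1}=m^t-\eta_t\mathbb E\nabla f(x^t)$, $L\Gamma_j\le2\epsilon^2$ and $\|b\|\le J(2\rho)$. So (8) implies
$$LM\le2\epsilon^2\big(L\|y\|+LM+2\epsilon J(2\rho)\big),$$
and hence $LM\le L\|y\|+\epsilon^2J(2\rho)$. The right side of (8) is thus at most $2L\|y\|+5\epsilon^2J(2\rho)$.

Put $e=b/\|b\|$ and let $m^{\rm end}$ be the mean at the end of the block. Summing over its steps,
$$\langle y-m^{\rm end},e\rangle\ge\Gamma_j\Big(\frac\epsilon4\|b\|-5\epsilon^2J(2\rho)-2L\|y\|\Big)\ge\Gamma_j(\gamma-3L\|y\|).\tag{9}$$

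The outer inequality in (9) also holds when $\|y\|>\rho$, because $\|y-m^{\rm end}\|\le2L\rho\Gamma_j$ and $\gamma\le L\rho$. In a block that is not good, the left side of (9) is at least $-L\Gamma_j\|y\|$.

**All blocks.** Let $y_0=0,y_1,\dots,y_n=\bar x^T$ be the averaged iterates at the block boundaries, and let $D=\max_j\mathbb E\|y_j\|$. The conditional mean of the next boundary point is $m^{\rm end}$. Taking expectations and summing over the blocks gives
$$D\ge-\langle\mathbb Ey_n,e\rangle\ge\Gamma\gamma/2-6\epsilon^2D,$$
so $D\ge\Gamma\gamma/4$.

Switch the noise off after a boundary $y_j$ that attains the maximum. The remaining steps are exact gradient steps from a common point, so $\|\bar x^T\|\ge\|y_j\|/2$. For this noise,
$$\mathbb E\|\bar x^T\|^2\ge(\Gamma\gamma/8)^2,$$
which is the second term. ∎

*Proof of Corollary 1.* For the upper bound, use intervals of length at most $\lceil T/R\rceil$ in Theorem 1, let $T\to\infty$ and apply (2).

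For the lower bound, write $\rho_T$ for the radius in Theorem 2. Since $J$ is monotone and $\rho_{T+1}/\rho_T\to1$, we have $J(\rho_T)/(\mu\rho_T)\to\omega_*$ along a subsequence. Also $J(2\rho_T)/8\le(\omega_*/4+o(1))\mu\rho_T$. Along that subsequence,
$$J(\rho_T)-J(2\rho_T)/8\ge(3\omega_*/4-o(1))\mu\rho_T.$$
Substituting this in Theorem 2 gives the claim. ∎

*Proof of Proposition 2.* Here $L=2$ and $f'(x)=\frac32x+\frac12|x|$. The mean $a_t=\mathbb E\bar x^t=\mathbb Ex_1^t$ satisfies
$$a_{t+1}=(1-\tfrac32\eta_t)a_t-\tfrac12\eta_t\mathbb E|x_1^t|,\tag{10}$$
so $a_t\le0$ throughout.

If $\sum_t\eta_t<\Gamma$, then $|a_T|\ge1/2$. If some $\eta_t$ with $t\ge t_0$ exceeds $\Gamma/(16R)$, Lemma 4 gives an error of at least $\rho^2$.

Otherwise, take $t$ in the tail of a good block $j$, and write $w_1^k=-\sigma\varepsilon_1^k$. The iterate $x_1^t$ is increasing in each $\varepsilon_1^k$ of the head, with slope at least $\sigma\eta_k/2$. Its slope along the unit vector $(\eta_k/\sqrt{Q_j})_k$ is therefore at least $\sigma\sqrt{Q_j}/2\ge\rho$. Conditioning on all orthogonal Gaussian coordinates gives, for a standard normal $\varepsilon$,
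$$\mathbb E|x_1^t|\ge\rho\min_z\mathbb E|\varepsilon-z|\ge\rho/2.$$
The step-sizes in these tails sum to at least $\Gamma/4$, so (10) yields $|a_T|\ge\Gamma\rho/32$. ∎

## C One-shot averaging

*Proof of Proposition 1.* For every matrix $A$ we have $J(r)\le2\sup_{\|u\|\le r}\|\nabla f(u)-Au\|$. So (3) implies $\omega_*=0$.

Conversely, suppose $\omega_*=0$ and let $r_n\to0$. The maps $u\mapsto\nabla f(r_nu)/r_n$ are $L$-Lipschitz and vanish at $0$. By Arzelà–Ascoli, a subsequence converges uniformly on the unit ball. Since $J(r_n)=o(r_n)$, the limit preserves convex combinations, so it is linear. The sequence $r_n$ was arbitrary, and (3) follows.

If $\nabla f$ is differentiable at $x^*$, its derivative serves as $A$. By Rademacher's theorem, $\nabla f$ is differentiable outside a null set $E$. The Lipschitz image $\nabla f(E)$ is also null. For $b\notin\nabla f(E)$, the minimizer of $f-\langle b,\cdot\rangle$ lies outside $E$. ∎

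Theorem 3 rests on the fact that the bias of SGD has an exact leading term.

**Lemma 7.** *Under the assumptions of Theorem 3, $\sqrt t\,\mathbb Ex_1^t$ converges as $t\to\infty$.*

*Proof.* In this proof, constants may depend on the problem but not on $h$ or $n$. Index time by $n=t+\beta$ and put $a=3/\mu$, so that
$$x_{n+1}=x_n-\frac an\big(\nabla f(x_n)+w_n\big).$$
Let $Y_n=\sqrt n\,x_n$. By Lemma 3, $\mathbb E\|Y_n\|^2$ is bounded.

The map $\Lambda$ is positively homogeneous, $L$-Lipschitz and $\mu$-strongly monotone. The maps converging to it are equi-Lipschitz, so the convergence is uniform on the unit sphere. For every $\delta>0$ there is therefore a $C_\delta$ with $\|\nabla f(x)-\Lambda(x)\|\le\delta\|x\|+C_\delta\|x\|^2$. Consequently
$$\mathbb E\|\sqrt n\,\nabla f(x_n)-\Lambda(Y_n)\|\to0.\tag{11}$$

The vectors $w_n^*=w(0,\zeta_n)$ are i.i.d. and centered, with some covariance $\Sigma$. The function $\mathbb E\|w(x,\zeta)-w(0,\zeta)\|^2$ tends to zero at $0$ and is at most $4\sigma^2+2cL^2\|x\|^2$. Since $\mathbb E\|x_n\|^2\to0$,
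$$\mathbb E\|w_n-w_n^*\|^2\to0.\tag{12}$$

Fix a small $h>0$. For large $n'$ put $n=\lceil(1-h)n'\rceil$. The following estimates hold for $n\le k\le n'$:

- $\sqrt{n'/n}=1+h/2+O(h^2)+o(1)$ and $\sum_{l=n}^{n'-1}1/l=h+O(h^2)+o(1)$.
- $\sqrt{n'}/k=(1+O(h))/\sqrt{n'}$.
- $\mathbb E\|x_k-x_n\|\le C\sqrt{h/n}$, since the accumulated drift has norm $O(h/\sqrt n)$ in $L^1$ and the accumulated noise has variance $O(h/n)$.

Sum the recursion from $n$ to $n'-1$ and multiply by $\sqrt{n'}$. These estimates, together with (11), (12) and the orthogonality of martingale differences, give
$$Y_{n'}=\Psi_h(Y_n)-\frac a{\sqrt{n'}}\sum_{k=n}^{n'-1}w_k^*+z_{n'},\qquad\Psi_h(y)=y+h\Big(\frac y2-a\Lambda(y)\Big),\tag{13}$$
where $\mathbb E\|z_{n'}\|\le Ch^{3/2}+o(1)$.

The noise term in (13) is independent of $Y_n$. By the central limit theorem and its bounded second moment, its law converges to $\mathcal N(0,a^2h\Sigma)$ in the Wasserstein-1 distance $d_1$.

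The squared Lipschitz constant of $\Psi_h$ is at most $1-5h+h^2(3\kappa+\frac12)^2$, which is below $(1-h)^2$ for small $h$. Applying $\Psi_h$ and adding an independent $\mathcal N(0,a^2h\Sigma)$ vector is therefore a $(1-h)$-contraction in $d_1$. Let $\pi_h$ be its fixed point.

The quantity $\ell_h=\limsup_nd_1(\operatorname{Law}(Y_n),\pi_h)$ is finite. By (13), $\ell_h\le(1-h)\ell_h+Ch^{3/2}$, so $\ell_h\le C\sqrt h$. All limit points of the bounded sequence $\mathbb EY_n$ thus lie within $C\sqrt h$ of the mean of $\pi_h$. Letting $h\to0$ shows that they coincide. ∎

*Proof of Theorem 3.* Let $b_\infty$ be the limit in Lemma 7, and put $U=2x_1^T-x_1^{\lfloor T/4\rfloor}$. Then
$$\mathbb EU=\frac{2b_\infty}{\sqrt T}-\frac{b_\infty}{\sqrt{T/4}}+o(T^{-1/2})=o(T^{-1/2}).$$

By Lemma 3, $G_t\to0$. With no communication, (4) gives
$$\operatorname{Var}x_1^t\le\frac1{W_t}\sum_{k<t}W_{k+1}\eta_k^2(\sigma^2+cG_k)=\frac{9\sigma^2}{4\mu^2t}+o\Big(\frac1t\Big).$$
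By the triangle inequality in $L^2$, $\operatorname{Var}U\le36\sigma^2/(\mu^2T)+o(1/T)$.

The workers are independent, so $\mathbb E\|\tilde x\|^2=\|\mathbb EU\|^2+\operatorname{Var}(U)/N$. The law of $U$ does not depend on $N$, so the remainder is uniform in $N$. ∎
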